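# Many-server queues with phase-type service and arbitrary patience times: Uniform error bounds for their diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the steady-state error of a multidimensional diffusion model of the $GI/Ph/n+GI$ queue. The model is a variant of the hazard rate model of He and Dai. The service time distribution and the shape of the interarrival time distribution are fixed, the latter has finite moments of all orders, and the traffic intensity $\rho$ lies in a compact subset of $(0,\infty)$. The patience time distribution is subject only to a stability condition. It may have atoms and may depend on $n$. We study the scaled offered waiting time, extended to negative values by the number of idle servers. For large $n$, its worst Kolmogorov error over all patience time distributions is of exact order $n^{-1/2}+(\rho-1)^+$. Under square-root staffing and a uniform stability margin, we also show that the model of He and Dai gives the stationary number of customers within a bounded Wasserstein distance. This bound is the same for all bounded hazard rates.

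## 1. Introduction

This paper asks how accurately a diffusion process can predict the steady state of a many-server queue when almost nothing is assumed about customer patience. He and Dai (2011) proposed two diffusion models for the $GI/Ph/n+GI$ queue and computed their stationary distributions. One model keeps only the patience time density at zero. The other keeps the whole hazard rate function. In their example with a steep hazard rate and fifty servers, the first model misses the mean queue length by a factor of ten, while the second is within one percent. A limit theorem for one fixed smooth patience time distribution cannot explain this, because the two models then have the same limit. An explanation requires an error bound whose constant does not depend on that distribution.

We prove such bounds. We fix a phase-type service time distribution, an interarrival time shape with all moments finite, and a compact range of positive traffic intensities. Theorem 1 bounds the error of a variant of the second model for every $n$ and every patience time distribution that satisfies the stability condition. Theorem 2 shows that, for large $n$, the worst Kolmogorov error for waiting time and idleness is of exact order $n^{-1/2}+(\rho-1)^+$. Thus, with square-root staffing, one constant covers loss systems, balking, deterministic deadlines, hazard rates on any scale, and queues without abandonment. Theorem 3 treats the number of customers and the original model of He and Dai, under square-root staffing and a uniform stability margin.

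Process limits for $G/Ph/n+GI$ queues were proved by Dai, He and Tezcan (2010). Hazard rate scaling is due to Reed and Ward (2008). It was carried to many servers by Reed and Tezcan (2012), and generalized by Huang, Zhang and Zhang (2016). For exponential patience times, Dai, Dieker and Gao (2014) proved convergence of the stationary distributions, building on Dieker and Gao (2013). Following Gurvich (2014), Braverman and Dai (2017) obtained an $O(n^{-1/2})$ Wasserstein bound for the vector of customer numbers in the $M/Ph/n+M$ queue. Their constant depends on the abandonment rate and the staffing parameter.

Bounds that are uniform in the load were proved for the Erlang-A queue by Gurvich, Huang and Mandelbaum (2014) and by Braverman, Dai and Feng (2016). The closest result in spirit is that of Huang and Gurvich (2018), whose bounds for the $M/GI/1+GI$ queue are uniform across loads and patience time distributions. These three papers use one-dimensional diffusions. Braverman and Scully (2024) developed generator comparisons for several queues with non-exponential primitives. We are not aware of a published bound for a multidimensional model that is uniform in the patience time distribution.

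We use the generator form of Stein's method, as in Gurvich (2014) and Braverman and Dai (2017). Their derivative bounds come from Schauder estimates and uniform exponential ergodicity, and neither is available here. The drift contains an arbitrary monotone function, which may jump by order $\sqrt n$ or stay nearly flat over an arbitrarily long interval. The main work is to bound the solution of the Poisson equation using monotonicity alone.

Section 2 describes the queue and the models, and Section 3 states the results. Section 4 presents three propositions, from which the theorems are derived in Section 5. Section 6 concludes. The propositions are proved in the appendix.

### Notation

The vector of ones is $e$. We write $d_K$ for the Kolmogorov distance and $d_W$ for the Wasserstein-1 distance. The positive constants $c$ and $C$, including those in exponents, may change from line to line. They depend only on the distribution of $U$, on $(p,\nu,P)$ and on $\rho_0$, all introduced below, and on any exponents fixed in the statement at hand. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when also $B\lesssim A$. The symbol $O(\cdot)$ has the same uniformity.

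## 2. Diffusion models for many-server queues

### 2.1. The $GI/Ph/n+GI$ queue

There are $n$ servers, and customers are served in order of arrival. Interarrival times are iid copies of $U/\lambda$, where $U>0$ has mean one, variance $c_a^2$, and finite moments of all orders.

Service times are phase-type with mean one and $d$ phases, none redundant. The initial distribution is $p$, the rates are $\nu$, and the transient routing matrix $P$ has zero diagonal. Put
$$R=(I-P^T)\operatorname{diag}(\nu),\qquad \gamma=R^{-1}p,\qquad \Gamma=\operatorname{diag}(\gamma),\qquad m=(R^T)^{-1}e .$$
The vectors $\gamma$ and $m$ are positive, and $e\cdot\gamma=m\cdot p=1$. The entry $m_j$ is the mean remaining service time in phase $j$.

Patience times are iid in $[0,\infty]$, and the three input sequences are independent. Let $F(t)$ be the probability that a patience time is less than $t$, so that $F(0)=0$. Put
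$$\rho=\lambda/n,\qquad \bar\rho=\rho\wedge1,\qquad \varepsilon=n^{-1/2},\qquad \beta=\sqrt n(1-\rho).$$
We fix $\rho_0>1$ and always assume
$$1/\rho_0\le\rho\le\rho_0,\qquad \rho(1-F(\infty))<1. \tag{2.1}$$

### 2.2. A Markov chain

Customers who abandon delay no one. We may therefore decide upon arrival whether a customer is *accepted*, that is, eventually served. For a given arrival, let $V$ be the time until fewer than $n$ previously accepted customers remain. This is the offered waiting time. Let $Z$ count those customers by phase at the end of that time. Then $e\cdot Z\le n-1$, with equality if $V>0$. Descriptions of this kind are used in exact analyses; see Kawanishi and Takine (2016).

The pair $(V,Z)$ is a Markov chain, and one step has three parts.

1. With probability $a=1-F(V)$, a customer whose phase has distribution $p$ is added to $Z$.
2. *Busy run.* If now $e\cdot Z=n$, the customers in $Z$ are served until the first completion, which takes time $\tau$. Otherwise $\tau=0$.
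3. *Idle run.* With a fresh $U$, the customers in $Z$ are served for a further time $(U/\lambda-V-\tau)^+$.

The next offered waiting time is $V_1=(V+\tau-U/\lambda)^+$. We identify the state with
$$x=\varepsilon\big(Z+nVp-(n-1)\gamma\big),$$
and let $Y_n$ be $e\cdot x$ in steady state. Thus $Y_n^+=\sqrt n\,V$. When $V=0$, the arrival finds $1+\sqrt n\,Y_n^-$ idle servers.

### 2.3. Diffusion models

Consider
$$dX=b(X)\,dt+\Sigma^{1/2}dB,\qquad b(x)=-\big(\beta+\eta(e\cdot x)\big)p-R\big(x-(e\cdot x)^+p\big), \tag{2.2}$$
where $B$ is a standard Brownian motion in $\mathbb R^d$ and
$$\eta(y)=\rho\sqrt n\,F(\varepsilon y^+),\qquad \Sigma=\bar\rho\Big(\Sigma_s+\operatorname{diag}(p)+\frac{c_a^2-1}{\rho\vee1}\,pp^T\Big). \tag{2.3}$$
Here $\Sigma_s=R\Gamma+\Gamma R^T-\operatorname{diag}(p)$ is the covariance of the service transitions. With $P_{j0}=1-\sum_kP_{jk}$,
$$x\cdot\Sigma_sx=\sum_j\nu_j\gamma_j\Big(\sum_kP_{jk}(x_k-x_j)^2+P_{j0}x_j^2\Big).$$
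Hence $\Sigma_s$ is positive definite, and the eigenvalues of $\Sigma$ are $\asymp1$. Let $\pi$ be the stationary distribution of $X$, and let $Y=e\cdot X$ under $\pi$. Proposition 2 shows that $Y$ and $Y_n$ are well defined.

When $F$ is absolutely continuous with a bounded hazard rate, the second model of He and Dai is (2.2) with $\eta$ and $\Sigma$ replaced by
$$\hat\eta(y)=-\rho\sqrt n\log\big(1-F(\varepsilon y^+/\rho)\big),\qquad \hat\Sigma=\bar\rho\,\Sigma_s+\rho\big(\operatorname{diag}(p)+(c_a^2-1)pp^T\big).$$
Let $\hat Y$ be the sum of its coordinates in steady state. Model (2.3) uses $F$ in place of the cumulative hazard, and it accounts for the thinning of arrivals in overload.

## 3. Error bounds

Define
$$\varphi(y)=\beta+\eta(y)-y^- .$$
This function is nondecreasing, with $\varphi(-\infty)=-\infty$ and $\varphi(\infty)>0$. By monotonicity there is an $\ell>0$ such that
$$\operatorname{Leb}\{|\varphi|<1/\ell\}\le2\ell\le\operatorname{Leb}\{|\varphi|\le1/\ell\}.$$
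We can then choose $y_*$ so that
$$\varphi\le-1/\ell\ \text{ on }(-\infty,y_*-\ell),\qquad |\varphi|\le1/\ell\ \text{ on }(y_*-\ell,y_*+\ell),\qquad \varphi\ge1/\ell\ \text{ on }(y_*+\ell,\infty). \tag{3.1}$$
Thus $y_*$ and $\ell$ are the center and the width of the density proportional to $\exp(-\int\varphi)$. Put $\kappa=1+1/\ell$.

If $\beta\ge1$, then $\ell=1$ and $y_*=-\beta$. If $\beta<1$, then $y_*\ge-2$, and $y_*\ge\ell-2$ when $\ell\ge1$. In the case $\beta<1$ we also have $|\varphi|\le2+\beta^-$ on $[-2,0]$. So in all cases
$$1/\ell\le2+\beta^-. \tag{3.2}$$

**Theorem 1.** *For all $n\ge1$ and all $\rho$ and $F$ satisfying (2.1),*
$$d_K(Y_n,Y)\le\frac{C(1+1/\ell)}{\sqrt n},\qquad d_W(Y_n,Y)\le\frac{C(1+\ell)}{\sqrt n}.$$
*The fraction of customers who abandon differs from $\mathbb EF(\varepsilon Y^+)$ by at most $C(1+1/\ell)/n$. The constant $C$ depends only on the distribution of $U$, on $(p,\nu,P)$, and on $\rho_0$.*

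If $F$ is Lipschitz with constant $L$, then $\ell^{-2}\le1\vee\rho L$ by (3.1). The Kolmogorov error is then $O((1+\sqrt L)/\sqrt n)$ even in overload. Without such a condition, the worst case is as follows.

**Theorem 2.** *There are positive constants $c,C,n_0$, depending on the same data, such that for $n\ge n_0$ and $1/\rho_0\le\rho\le\rho_0$,*
$$c\big(n^{-1/2}+(\rho-1)^+\big)\le\sup_Fd_K(Y_n,Y)\le C\big(n^{-1/2}+(\rho-1)^+\big).$$
*The supremum is over all $F$ satisfying (2.1).*

Let $N$ be the time-stationary number of customers in the system, including those who will abandon.

**Theorem 3.** *Fix $\beta_0\ge1$. Assume (2.1) and*
$$|\beta|\le\beta_0,\qquad \varphi(\beta_0)\ge1/\beta_0. \tag{3.3}$$
*Then $d_W(N,\,n+\sqrt n\,Y)\le C$. If $F$ is absolutely continuous with a bounded hazard rate, then also*
$$d_W(N,\,n+\sqrt n\,\hat Y)\le C,\qquad d_K(Y_n,\hat Y)\le C/\sqrt n .$$
*Here $C$ depends on $\beta_0$ and the data in Theorem 1. It does not depend on $F$ or on the bound for the hazard rate.*

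## 4. Three estimates

### 4.1. Coordinates and weights

For $x\in\mathbb R^d$, write
$$y=e\cdot x,\quad \bar y=y-y_*,\quad z=x-yp,\quad w=m\cdot x=y+m\cdot z,\quad \zeta=x-y^+p+\beta^+\gamma .$$
We use $(y,z)$ as coordinates, so $\partial_y=p\cdot\nabla$. The variable $w$ is the centered workload. For the chain, $\zeta=\varepsilon(Z-(n\bar\rho-1)\gamma)$. Since $R\gamma=p$,
$$b=-R\zeta+(\beta^--\eta)p=-\varphi p+O(|\zeta|),\qquad m\cdot b=-\varphi. \tag{4.1}$$

Define $\chi$ by $\chi(-1)=0$ and $\chi'(y)=y^-\wedge1$. Put $\hat\zeta=z+\chi(y)p+\beta^+\gamma$, which equals $\zeta+O(1)$. Our weights are
$$\Lambda=\Big(1+\sum_j\frac{(\hat\zeta_j^-)^2}{\gamma_j}\Big)^{1/2},\quad M=\Big(1+\frac{\bar y^2}{(1+\ell)^2}\Big)^{1/2},\quad H=\Big(1+\frac{\bar y^2}{\ell^2}\Big)^{1/2},\quad \Omega=\Lambda+M .$$
The first and weak second derivatives of $\Lambda$ and $\Omega$ are bounded.

If $\beta<1$, then $e\cdot\zeta\le1$, and so $|\zeta|+|z|\lesssim\Lambda$. If $\beta\ge1$, then $e\cdot\zeta\le\bar y$. In both cases $|\zeta|\lesssim\Omega$.

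### 4.2. One step of the chain

Let $\mathcal G$ be the generator of $X$. Let $\Delta$ be the increment of the chain, and $\Delta_y=e\cdot\Delta$. Put
$$\mathcal G_nG(x)=\lambda\mathbb E_x[G(x+\Delta)-G(x)],\qquad b_n=\lambda\mathbb E_x\Delta,\qquad \Sigma_n=\lambda\mathbb E_x\Delta\Delta^T .$$
For a function $\psi$ on $\mathbb R$ with a specified version of $\psi'$, put
$$L_\psi(x)=\lambda\mathbb E_x[\psi(y+\Delta_y)-\psi(y)-\psi'(y)\Delta_y].$$
Write $L_0$ for the case $\psi=y^+$ and $\psi'=1_{\{y>0\}}$.

**Proposition 1.** *At every state of the chain:*

*(a) $\mathbb E_x|\Delta/\varepsilon|^k\lesssim\Lambda^{2k}$ for each $k\ge1$, and $\mathbb P_x[\Delta_y\ge\varepsilon]\gtrsim a$;*

*(b) $\iota:=m\cdot(b_n-b)$ satisfies $0\le\iota\lesssim\varepsilon/(1+y^+)$;*

*(c) $|b_n-b|\lesssim\Omega^C$, and $|b_n-b|+|\Sigma_n-\Sigma|\lesssim\varepsilon(1+|\varphi|+L_0)\Omega^C$.*

### 4.3. Stationary moments

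**Proposition 2.** *The chain and the diffusion each have a unique stationary distribution. Under either one, for each $r\ge0$,*
$$\mathbb E\,\Omega^r\lesssim1,\qquad \mathbb E|\varphi\bar y|\lesssim1,\qquad \mathbb E[(\kappa+|\varphi|)H\Omega^r]\lesssim\kappa .$$
*For the diffusion, this holds whenever $\Sigma$ has eigenvalues $\asymp1$ and $\eta$ is nondecreasing, vanishes on $(-\infty,0]$, grows at most linearly, and has $\beta+\eta(\infty)>0$.*

### 4.4. The Poisson equation

We use three kinds of test function $h$:

- indicators $1_{\{y\le s_0\}}$;
- functions with Lipschitz constant $1/\ell$ that vanish at $y_*$;
- the function $y^--\beta^+=-e\cdot\zeta$.

Let $\sigma_0^2=e\cdot\Sigma e$.

**Proposition 3.** *For each test function there are a function $f$ of polynomial growth with locally Lipschitz gradient, and a version of $\nabla^2f$, such that $\mathcal Gf=h(y)-\mathbb Eh(Y)$ at every point. With $u=\partial_yf$ and $v=\nabla f-um$:*

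*(a) $|v|\lesssim\Omega^C$ and $|\nabla^2f|\lesssim H\Omega^C$;*

*(b) for each unit vector $\xi\perp e$, the function $f_\xi=\xi\cdot\nabla f$ is $C^1$, and its gradient $(\nabla^2f)\xi$ has local Lipschitz constant $O(\Omega^C)$;*

*(c) $|u|\le\omega(y)H\Omega^C$, where $\omega\ge0$ has Lipschitz constant $O(1)$ and $|\varphi|\omega\lesssim1$;*

*(d) $\frac12\sigma_0^2\,\partial_yu-\varphi u-h$ has local Lipschitz constant $O(H\Omega^C)$ in $y$.*

The derivative $u$ can be arbitrarily large when $\ell$ is large. This is harmless, because in the generator comparison it multiplies only the workload error $\iota$.

## 5. Proofs of the theorems

Expectations of functions of the state are now taken under the stationary distribution of the chain. By Proposition 1(a), for every $k$ and every nondecreasing $J\ge0$,
$$\lambda\mathbb E_x\big[\Delta_y^2(1+|\Delta_y|/\varepsilon)^kJ(|\Delta_y|)\big]\lesssim\Omega^C\sum_{j\ge0}4^{-j}J(2^j\varepsilon). \tag{5.1}$$
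Let $\varphi_\delta$ be $\varphi$ truncated to $[-1/\delta,1/\delta]$. With $\omega$ from Proposition 3, define
$$A_\delta(y)=(\omega(y)+\delta)\big(\varphi_\delta(y+\delta)-\varphi_\delta(y-\delta)\big).$$
Proposition 3(c) implies $0\le A_\delta\lesssim1$.

**Lemma 1.** *Let $W=H\Omega^r$, $\delta\ge\varepsilon$ and $s\in\mathbb R$. Then*
$$|\mathbb E[WL_\psi]|\lesssim\kappa\sup|\psi'|,\qquad \mathbb E[W;\,|y-s|\le\delta]\lesssim\kappa\delta,\qquad \mathbb E[WA_\delta]\lesssim\kappa\delta .$$

*Proof.* Suppose $|\psi'|\le1$. Mollifying at scale $1/\kappa$ gives $\psi=\psi_0+\psi_1$ with $|\psi_0|\lesssim1/\kappa$, $|\psi_0'|\le2$ and $|\psi_1''|\lesssim\kappa$.

We have $|\nabla W|\lesssim\kappa W$ and $|\nabla^2W|\lesssim\kappa^2W$. Since $\kappa\lesssim1/\varepsilon$ by (3.2), we also have $W(x+\Delta)\lesssim W(x)(1+|\Delta|/\varepsilon)^{r+1}$. Proposition 1 and the product rule for increments give
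$$\mathcal G_n(\psi_0W)=WL_\psi+O\big((\kappa+|\varphi|)H\Omega^C\big).$$
The left side has mean zero, so Proposition 2 gives the first bound.

If $\psi''\ge0$, Proposition 1(a) gives $L_\psi\gtrsim a\inf_{[y,y+\varepsilon]}\psi''$. Also $1\lesssim a+\varepsilon|\varphi|$, since $a=1$ for $y\le0$ and $1-\rho a=\varepsilon\varphi$ for $y>0$. Therefore
$$1\wedge\Big(\delta\inf_{[y,y+\varepsilon]}\psi''\Big)\lesssim\delta L_\psi+\varepsilon|\varphi| . \tag{5.2}$$
Taking $\delta\psi''=1_{[s-2\delta,s+2\delta]}$ proves the second bound.

For the third bound, take
$$\delta\psi''(y)=(\omega(y)+\delta)\big(\varphi_\delta(y+2\delta)-\varphi_\delta(y-2\delta)\big).$$
The left side of (5.2) is then $\gtrsim A_\delta(y)$, so it suffices to show $\mathbb E[WL_\psi]\lesssim\kappa$. The function $q=(\omega+\delta)\varphi_\delta$ is $O(1)$, and
$$\psi''(y)\le\frac{q(y+2\delta)-q(y-2\delta)}{\delta}+C|\varphi_\delta(y+2\delta)|+C|\varphi_\delta(y-2\delta)| .$$
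Now $L_\psi$ is linear and monotone in $\psi''$. The first term on the right has an $O(1)$ antiderivative, so the first bound applies to it.

For the other two terms, use (5.1) with
$$J(t)=|\varphi(y)|+\varphi_\delta(y+2\delta+t)-\varphi_\delta(y-2\delta-t).$$
Integrate the second bound against $d\varphi_\delta$, whose mass is at most $2/\delta$. This gives $\mathbb E[W\Omega^CJ(2^j\varepsilon)]\lesssim\kappa2^j$, and the sum over $j$ converges. ∎

### 5.1. Proof of Theorem 1

Expand $f(x+\Delta)$ to second order, moving first in $y$ and then in $z$. By Proposition 3(b),
$$\mathcal G_nf-\mathcal Gf=\iota u+(b_n-b)\cdot v+\tfrac12\operatorname{tr}\big((\Sigma_n-\Sigma)\nabla^2f\big)+O(\varepsilon\Omega^C)+\lambda\mathbb E_x\mathcal R,$$
where
$$\mathcal R=\int_0^{\Delta_y}(\Delta_y-s)\big(\partial_yu(x+sp)-\partial_yu(x)\big)\,ds .$$

Within distance two of $y\wedge0$ there is a point at which $|\varphi|\ge1$. Hence $\omega(y)\lesssim1+y^+$. By Propositions 1 and 3, all terms except the last are $O(\varepsilon(1+|\varphi|+L_0)H\Omega^C)$. Their means are $O(\varepsilon\kappa)$ by Proposition 2 and Lemma 1.

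For $\delta\ge\varepsilon$ and $|s|\le\delta$, we claim that
$$|\partial_yu(x+sp)-\partial_yu(x)|\lesssim(\delta/\varepsilon)^CH\Omega^C\Big(\delta(\kappa+|\varphi(y)|)+1_{\{|y-s_0|\le\delta\}}+A_\delta(y)\Big). \tag{5.3}$$
The indicator is needed only for the first kind of test function.

If $\delta|\varphi(y)|\ge1/2$ or $A_\delta(y)\ge1/2$, the claim follows from Proposition 3(a). Otherwise $\varphi=\varphi_\delta$ on $[y-\delta,y+\delta]$. We then use Proposition 3(d) and write the increment of $\varphi u$ as
$$\varphi(y)\big(u(x+sp)-u(x)\big)+\big(\varphi(y+s)-\varphi(y)\big)u(x+sp).$$
Parts (a) and (c) bound these two terms, which proves (5.3).

By (5.1), (5.3) and Lemma 1, $\lambda\mathbb E|\mathcal R|\lesssim\sum_j4^{-j}\kappa2^j\varepsilon\lesssim\kappa\varepsilon$. Since $\mathbb E\mathcal G_nf=0$,
$$|\mathbb Eh(Y_n)-\mathbb Eh(Y)|\lesssim\kappa\varepsilon .$$
The first two kinds of test function give the bounds on $d_K$ and $d_W$.

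Stationarity of $w$ gives $\mathbb E\varphi(Y)=0$ and $\mathbb E\varphi(Y_n)=\mathbb E\iota=O(\varepsilon)$. Moreover,
$$\rho\sqrt n\,F(\varepsilon y^+)=\varphi(y)+(y^--\beta^+)+\beta^- . \tag{5.4}$$
So the third test function gives the bound on the abandonment fraction. ∎

### 5.2. Proof of Theorem 2

The upper bound follows from Theorem 1 and (3.2).

For the lower bound, let every patience time be zero. Then $\varphi=\beta+y$ for $y\le0$, and $\varphi=\sqrt n$ for $y>0$. Hence $1/\ell\gtrsim1+\beta^-$.

By (5.4) and Proposition 2, $\mathbb P[Y_n>0]=(\rho-1)^+/\rho+O(\varepsilon)$. Thus $\mathbb P[Y_n\le0]\ge c$ for $n\ge n_0$. On this event $Y_n\in\varepsilon\mathbb Z$.

Proposition 2 also gives $\mathbb E|Y_n-y_*|\lesssim\ell$. So $O(\ell/\varepsilon)$ lattice points carry probability at least $c/2$, and $Y_n$ has an atom of size $\gtrsim\varepsilon/\ell$. Since $Y$ has no atoms, $d_K(Y_n,Y)\gtrsim\varepsilon(1+\beta^-)$. ∎

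### 5.3. Proof of Theorem 3

Constants may now depend on $\beta_0$. By (3.1)–(3.3), we have $\ell\asymp1$, $|y_*|\lesssim1$ and $\Omega\asymp1+|x|$.

Let $g_Y$ be the density of $Y$. Let $\psi'$ be smooth with compact support and $|\psi'(t)|\le1+|t|$. Then $\pi(\mathcal G\psi)=0$ and Proposition 2 give $|\int\psi''g_Y|\lesssim1$. So a version of $g_Y$ satisfies
$$\int(1+|t|)\,|dg_Y|(t)\lesssim1,\qquad (1+|t|)g_Y(t)\lesssim1. \tag{5.5}$$

*The number of customers.* The Wasserstein distance is the sum of the distances between the positive parts and between the negative parts. The number of idle servers at time zero differs from the value of $\sqrt n\,y^-$ at the last arrival by at most one plus the number of transitions in that step's idle run. This number has bounded mean, even with $U$ size-biased. Theorem 1 therefore handles $(N-n)^-$.

For $Q=(N-n)^+$ we adapt the distributional Little's law of Haji and Newell (1971). Let $T_k$ be the time since the $k$th last arrival, and let $V^{(k)}$ be its offered waiting time. These two variables are independent, $V^{(k)}$ is distributed as $\varepsilon Y_n^+$, and the points $T_k$ have intensity $\lambda$.

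Put $Q^*=\#\{k:V^{(k)}>T_k\}$. Then $Q\le Q^*$, and
$$\mathbb E[Q^*-Q]\le\mathbb E[\lambda VF(V)]=\mathbb E[Y_n^+\eta(Y_n)]\lesssim1 .$$
Since $V^{(k)}-T_k$ is nonincreasing in $k$, we have $\mathbb P[Q^*\ge k]=\mathbb P[Y_n>s_k]$. Here $s_k=\sqrt n\,T_k$ is taken independent of $Y_n$ and $Y$. Moreover,
$$\sum_k\big|\mathbb P[Y_n>s_k]-\mathbb P[Y>s_k]\big|\le\rho\sqrt n\,d_W(Y_n,Y)\lesssim1 .$$

Let $t_k=\mathbb Es_k=(\varepsilon/\rho)(k+O(1))$. Each $L^r$ norm of $s_k-t_k$ is $O(\varepsilon\sqrt k)$. Expanding the tail of $Y$ around $t_k$ gives
$$\sum_k\big|\mathbb P[Y>s_k]-\mathbb P[Y>t_k]\big|\lesssim\int\sum_k\varepsilon\sqrt k\Big(1+\frac{|t-t_k|}{\varepsilon\sqrt k}\Big)^{-6}|dg_Y|(t).$$
The inner sum is $O(1+|t|)$, so the right side is $O(1)$ by (5.5).

Finally, $Y$ lies between $t_k$ and $\varepsilon k$ for only $O(1+Y^+)$ values of $k$. Together these bounds give $d_W(Q,\sqrt n\,Y^+)\lesssim1$.

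*The model of He and Dai.* Since $\hat\eta(\rho y)\ge\eta(y)$, this model satisfies (3.3) with $\rho_0\beta_0$ in place of $\beta_0$. By Proposition 2, $(1+\hat\eta)(1+|x|)^r$ has stationary mean $O(1)$ for each $r$.

Apply the linear map $x\mapsto z+(y/\rho)p$ to this process. Because $\rho-1=O(\varepsilon)$, the image has covariance $\Sigma+O(\varepsilon)$ and drift
$$b(x)-\big(\hat\eta(\rho y)-\eta(y)\big)p+O\big(\varepsilon(1+|x|+\hat\eta(\rho y))\big).$$
The inequality $0\le-\log(1-F)-F\le-F\log(1-F)$ gives
$$0\le\hat\eta(\rho y)-\eta(y)\lesssim\varepsilon\,\hat\eta(\rho y)\,\eta(y).$$
By Proposition 3, $|\nabla f|+|\nabla^2f|+\eta|u|\lesssim(1+|x|)^C$.

Comparing the two generators on $f$ now yields $d_K(\hat Y/\rho,Y)+d_W(\hat Y/\rho,Y)\lesssim\varepsilon$. By (5.5) and Proposition 2, both distances between $Y$ and $\rho Y$ are $O(\varepsilon)$. The triangle inequality completes the proof. ∎

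## 6. Concluding remarks

Under the assumptions of Theorem 3, the accuracy of the hazard rate model does not deteriorate as the hazard rate becomes steep or irregular. This accounts for the behavior that He and Dai observed. The constants, however, are not explicit.

Three questions remain. We do not know whether the factor $1+\ell$ in the Wasserstein bound can be removed. Our bound on the distribution of $N$ requires (3.3). Finally, the constants depend on the phase-type representation, so the results do not pass by approximation to general service times.

## Appendix

### Proof of Proposition 1

Let $\theta=U/\lambda+V_1-V$ be the total length of the two runs, and let $Z(t)$, $0\le t\le\theta$, be the phase counts during them. Let $J$ be the number of transitions in the idle run. Given $U$, it is dominated by a Poisson variable with mean $CU$.

If $\Lambda\le c\sqrt n$ with $c$ small, every phase holds at least $c'n$ customers. Each of the first $c'n/2$ transitions of a busy run is then a completion with conditional probability bounded below. In any state, the total number of transitions of $n$ customers has $k$th moment $O(n^k)$.

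Hence the number of transitions in a busy run, and with it $n\tau$, has $k$th moment $O(1)$ if $\Lambda\le c\sqrt n$, and $O(n^k)$ otherwise. Let $S$ be $1+U+n\theta$ plus the number of transitions in both runs. Then $|\Delta|\lesssim\varepsilon S$ and $\mathbb E_xS^k\lesssim\Lambda^{2k}$.

After an acceptance, $\Delta_y\ge\varepsilon$ if no transition occurs within time $U/\lambda+1/n$. This has probability bounded below, which proves (a).

Let $\xi$ be the unit vector of the new customer's phase, with $\xi=0$ if no customer is added. Let $\mathcal M$ be the compensated martingale of the service transitions. Then
$$\Delta/\varepsilon=\xi+\mathcal M(\theta)-\int_0^\theta RZ(t)\,dt+n(V_1-V)p. \tag{A.1}$$
Since $R^Tm=e$,
$$m\cdot b_n=-\beta-\eta+\varepsilon\lambda\,\mathbb E_x\int_0^\theta(n-e\cdot Z(t))\,dt .$$
The integrand vanishes in the busy run.

If $y<0$, then $\theta=U/\lambda$ and the integrand lies between $y^-/\varepsilon$ and $y^-/\varepsilon+J$. If $y\ge0$, it is at most $1+J$, and an idle run requires $U>\rho y/\varepsilon$. This proves (b).

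For (c), rewrite (A.1) as
$$\Delta/\varepsilon=\Big[\xi-\frac{\bar\rho}{\rho}Up+\mathcal M(\theta)\Big]-\int_0^\theta R(Z(t)-n\bar\rho\gamma)\,dt+\sqrt n\,\beta^+(V_1-V)p .$$
Here $\varepsilon(Z(t)-n\bar\rho\gamma)=\zeta+O(\varepsilon S)$. Also $V_1=V$ if $y<0$, and $\beta^+=e\cdot\zeta$ if $y\ge0$. So the terms outside the bracket are $O(\varepsilon\Omega S^2)$, and
$$b_n=b+(\lambda\mathbb E_x\theta-1)(\beta^+p-R\zeta)+O(\varepsilon\Lambda^4).$$
The bound $\lambda\mathbb E_x\theta\lesssim\Lambda^2$ gives $|b_n-b|\lesssim\Omega^C$. Since $V=\varepsilon y^+$, it follows that
$$\lambda\mathbb E_x\theta-1=\varepsilon\big(L_0+1_{\{y>0\}}e\cdot b_n\big)=O\big(\varepsilon(L_0+|\varphi|+\Omega^C)\big).$$
This gives the finer bound on $b_n-b$.

Given $\xi$ and $U$, the variable $\mathcal M(\theta)$ has mean zero. So $\lambda\varepsilon^2$ times the second moment matrix of the bracket equals
$$\rho a\operatorname{diag}(p)-2\bar\rho a\,pp^T+\frac{\bar\rho^2}{\rho}(1+c_a^2)pp^T+\bar\rho\,(\lambda\mathbb E_x\theta)\Sigma_s+O(\varepsilon\Omega^C).$$
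Substituting $\rho a=\bar\rho+O(\varepsilon(|\varphi|+\Omega))$ completes the proof. ∎

### Proof of Proposition 2

**Step 1: The phase weight.** We claim that
$$\partial_y\Lambda\le0,\qquad \partial_y\Lambda=0\ \text{ for }y\ge0,\qquad -R\zeta\cdot\nabla\Lambda\le C-c\Lambda. \tag{A.2}$$
The first two assertions are immediate.

For the third, let $\Psi(s)=\sum_j(s_j^-)^2/\gamma_j$ and $A=(I-pe^T)R$. The matrix $-A^T$ generates an irreducible Markov chain with stationary distribution $\gamma$. Both $R$ and $A$ have nonpositive off-diagonal entries. With $s_\circ=(\Gamma^{-1}s)^-$, this gives
$$\nabla\Psi(s)\cdot Rs\ge2s_\circ\cdot R\Gamma s_\circ\ge c\Psi(s),\qquad \nabla\Psi(s)\cdot As\ge2s_\circ\cdot A\Gamma s_\circ .$$
The last expression is twice the Dirichlet form of that chain. If $e\cdot s\ge0$, some entry of $s_\circ$ is zero, so this expression is also at least $c\Psi(s)$.

Now
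$$2\Lambda\,R\zeta\cdot\nabla\Lambda=\nabla\Psi(\hat\zeta)\cdot\big(\chi'R+(1-\chi')A\big)\zeta .$$
We have $\zeta=\hat\zeta+O(1)$, and $e\cdot\hat\zeta\ge0$ wherever $\chi'<1$. This proves (A.2).

Since $\eta=0$ for $y\le0$, relations (4.1), (A.2) and (3.1) give, for $r\ge1$,
$$\mathcal G\Lambda^r\le C-c\Lambda^r,\qquad b\cdot\nabla\Omega\lesssim\Omega. \tag{A.3}$$

**Step 2: The workload.** We construct a Lipschitz function $\hat w$ and a constant $K$ with the following properties.

- $\hat w^2$ has bounded second derivatives, and $|\hat w|\lesssim\Lambda+|\bar y|$.
- $0\le\partial_y\hat w\le2$ and $\varphi\hat w\ge-C\Lambda^2$.
- Where $|\bar y|>K\Lambda$, we have $\nabla\hat w=m$, $\hat w/\bar y\asymp1$ and $\hat w\lesssim1+y^++|\zeta|$.

If $\beta\ge1$, take $\hat w=(m\cdot\zeta+y^+)^+$. The properties follow from $\bar y=e\cdot\zeta+y^+$, $\varphi\ge e\cdot\zeta$, $\zeta_j\ge-C\Lambda$ and $m>0$.

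If $\beta<1$, take
$$\hat w=\bar y+(m\cdot z)\,\vartheta_0\Big(\frac{\bar y}{K'\sqrt{1+|z|^2}}\Big).$$
Here $\vartheta_0$ is smooth, vanishes on $[-1,1]$, and equals one outside $[-2,2]$. For large $K'$ we have $1/2\le\partial_y\hat w\le2$. The properties follow from (3.1), $|z|\lesssim\Lambda$ and $y_*\ge-2$.

For the chain, $|\zeta|\lesssim\sqrt n$. So $\iota\hat w\lesssim1$ where $|\bar y|>K\Lambda$. Where $|\bar y|\le K\Lambda$, we have $\Omega\lesssim\Lambda$. Thus (4.1) and Proposition 1 give, for $\mathcal L=\mathcal G$ or $\mathcal G_n$ and each integer $k\ge1$,
$$\mathcal L\hat w^{2k}\le-c|\varphi||\bar y|^{2k-1}1_{\{|\bar y|>K\Lambda\}}+C\Lambda^C(1+|\bar y|)^{2k-2}. \tag{A.4}$$
By (3.1), the first term on the right may be replaced by $-c|\bar y|^{2k-1}/(1+\ell)$.

For fixed $n$, the weight $\Lambda$ is bounded on the states of the chain. From a bounded set, the empty state is reached in boundedly many steps with probability bounded below. Foster's criterion and (A.4) therefore give a unique stationary distribution with all moments finite.

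For the diffusion, put $\mathcal U_k=\hat w^{2k}+\Lambda^j$ with $j$ large. Then
$$\mathcal G\mathcal U_k\le C_\ell-c_\ell(\Lambda+|\bar y|)^{2k-1}, \tag{A.5}$$
with constants that are uniform when $\ell$ is bounded above. The diffusion is nondegenerate, so it too has a unique stationary distribution with all moments finite. By (A.3), $\pi(\Lambda^r)\lesssim1$.

**Step 3: Moments of $\Lambda$ for the chain.** Let $r\ge3$ and $W=\Lambda^r$, viewed as a function of $Z$. Put $W_p=-\partial_yW\ge0$. By (A.2), the drift of $W$ during either run is at most $\bar\rho\sqrt n\,W_p-cW+C$. Adding a customer changes $W$ by $-\varepsilon W_p+O(\varepsilon^2\Lambda^{r-1})$ on average.

The function $W_p$ vanishes for $y\ge0$, and in particular in the busy run. For $y<0$ we have $a=1$ and $\lambda\mathbb E_x\theta=1$. So the two $W_p$ terms, evaluated at the initial state, have a nonpositive sum.

Let $\Lambda_1$ be the next value of $\Lambda$. During the idle run, $W_p$ differs from its initial value by $O(\varepsilon(1+J)(\Lambda_1+J)^{r-1})$. After an acceptance, the mean running time before the first transition is $\gtrsim1/n$. Also $\lambda\mathbb E_x\theta\lesssim1+a\Lambda^2$. Hence
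$$\mathcal G_nW\le-ca\Lambda^r+C+C\,\mathbb E_x\big[U(1+J)(\Lambda_1+J)^{r-1};\,V_1=0\big].$$
In steady state, $\mathbb E[\Lambda_1^r;V_1=0]\le\mathbb E[a\Lambda^r]$. Young's inequality gives $\mathbb E[a\Lambda^r]\lesssim1$.

Call a step *active* if the customer is accepted or $V_1=0$. After a rejection $\Lambda\le\Lambda_1+CJ$, so
$$\mathbb E[\Lambda^r;\text{ the step is active}]\lesssim1. \tag{A.6}$$

The vector $Z$ is frozen between active steps, and we must bound how long this lasts. Choose a small $a_0>0$. Let $t_0=\sup\{t:1-F(t)\ge a_0\}$ and $D=n(V-t_0)^+$. The next value of $D$ is at most $(D+n\tau-U/\rho)^+$. When $D>0$ and $\Lambda\le c\sqrt n$, the mean of $n\tau-U/\rho$ is at most $Ca_0-1/\rho_0<0$.

Let $\psi'(t)=(t^+\wedge n)^k$. The mean increment of $\psi(D)$ is then at most
$$-c(D\wedge n)^k+C(1+D\wedge n)^{k-1}+Ca\,n^{k+1}1_{\{\Lambda>c\sqrt n\}} .$$
The last term is $O(a\Lambda^{2k+2})$. Thus $\mathbb E(D\wedge n)^k\lesssim1$ for every $k$.

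Let $j\ge1$. From a state with $D\le j$, an active step occurs within $Cj$ steps with probability at least $1/2$. Stationarity and (A.6) give $\mathbb E[\Lambda^{2r};D\le j]\lesssim j$. Since $\Lambda\lesssim\sqrt n$, the Cauchy–Schwarz inequality yields
$$\mathbb E\Lambda^r\lesssim1+\sum_{1\le2^i<n}2^{i/2}\,\mathbb P[D>2^i]^{1/2}+n^{r/2}\,\mathbb P[D\ge n]\lesssim1 .$$

**Step 4: Conclusion.** The remaining argument applies to both processes. By (A.4) and Hölder's inequality, $\mathbb E|\bar y|^{2k-1}\lesssim(1+\ell)^{2k-1}$. Hence $\mathbb E\,\Omega^r\lesssim1$.

By (A.3) and Proposition 1,
$$\mathcal L(M^2\Omega^r)\le-2(1+\ell)^{-2}|\varphi\bar y|\,\Omega^r+C\Omega^C .$$
So $\mathbb E[|\varphi\bar y|\Omega^r]\lesssim(1+\ell)^2$. If $\ell\le1$, we are done, because $(\kappa+|\varphi|)H\lesssim\kappa(1+|\varphi\bar y|)$.

Let $\ell>1$. The case $k=1$ of (A.4) gives $\mathbb E[|\varphi\bar y|;|\bar y|>K\Lambda]\lesssim1$. On the complementary event, either $|\varphi\bar y|\le1$ or $\Lambda\gtrsim\ell$. Hence
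$$\mathbb E|\varphi\bar y|\lesssim1+\ell^{-2}\,\mathbb E[|\varphi\bar y|\Lambda^2]\lesssim1.$$
Since $|\varphi|\le(1+|\varphi\bar y|)/\ell$, we obtain $\mathbb E|\varphi|\lesssim1/\ell$ and $\mathbb E[|\varphi|\Omega^{2r}]\lesssim\ell$. The Cauchy–Schwarz inequality gives $\mathbb E[|\varphi|\Omega^r]\lesssim1$. This suffices, as $H\lesssim\Omega$. ∎

### Proof of Proposition 3

Call $G$ *regular* if $G\in W^{2,j}_{\rm loc}$ for every finite $j$, and both $G$ and $\mathcal GG$ grow polynomially. Itô's formula applies to such functions (Krylov 1980, Theorem 2.10.1). By (A.5), $\pi(\mathcal GG)=0$, and Dynkin's formula holds at every stopping time with finite mean.

Under the drift condition (A.5), the Poisson equation has a solution $f$ bounded by a multiple of $\mathcal U_2$ (Glynn and Meyn 1996, Theorem 3.2). On each ball it solves the Dirichlet problem with its own boundary values, so it is regular.

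For $\xi\perp e$, we have $\partial_\xi b=-R\xi$ and $\partial_\xi h=0$. Difference quotients and the interior $W^{2,j}$ estimate (Gilbarg and Trudinger 2001, Theorem 9.11) show that all derivatives of $f$ in $z$ are regular too. It remains to find uniform bounds.

Let $P_t$ be the transition semigroup of $X$.

**Lemma 2.** *(a) Fix $T>0$. Under any coupling of $P_T(x,\cdot)$ and $P_T(\tilde x,\cdot)$, the $L^k$ distance between the endpoints is at most $C_{T,k}(1+|x-\tilde x|)$. Under a maximal coupling, they coincide with a probability bounded below in terms of $T$ and $|x-\tilde x|$.*

*(b) Suppose that $G$ is regular, $|\mathcal GG|\lesssim\Omega^C$, and $|G(x)-G(\tilde x)|\lesssim(\Omega(x)+|x-\tilde x|)^C$. Then $|\nabla G|\lesssim\Omega^C$.*

*Proof.* Use the inner product $y\tilde y+z\cdot\tilde z$. Monotonicity of $\eta$ gives
$$\langle b(x)-b(\tilde x),x-\tilde x\rangle\lesssim|x-\tilde x|^2.$$
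Itô's formula gives the moment bound for independent copies. Centering each endpoint at its mean extends it to any coupling.

Next use coupling by change of measure (Arnaudon, Thalmaier and Wang 2006). Drive both copies by the same noise, and give the second an extra drift of size $C_T|x-\tilde x|/t$ toward the first. They meet by time $t\le T$. By Girsanov's theorem, the density of $P_t(\tilde x,\cdot)$ with respect to $P_t(x,\cdot)$ has second moment at most $\exp(C_T|x-\tilde x|^2/t)$.

For non-Lipschitz $\eta$, approximate by monotone Lipschitz functions. The laws converge in total variation, again by Girsanov's theorem. This proves (a), and it also gives
$$|\nabla P_tG(x)|^2\lesssim t^{-1}\operatorname{Var}_xG(X_t),\qquad t\le1 .$$
Part (b) follows from $G=P_1G-\int_0^1P_t\mathcal GG\,dt$, part (a), and (A.3). ∎

By (3.1), for each fixed $c>0$ and all $y\ge y_*-\ell$,
$$\int_y^\infty H(s)\exp\Big(-c\int_y^s\varphi\Big)ds\lesssim\frac{H(y)}{\varphi^+(y)+1/\ell}. \tag{A.7}$$
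The mirror image holds for $y\le y_*+\ell$.

Let $\ell_0$ be a large constant, to be fixed in Steps 3 and 5. Put $\sigma^2=\sigma_0^2$ if $\ell\le\ell_0$, and $\sigma^2=m\cdot\Sigma m$ otherwise.

For the first two kinds of test function, let $\bar h$ be the mean of $h$ under the density proportional to $\exp(-2\sigma^{-2}\int\varphi)$. Then $|\bar h|\lesssim1$. By (A.7), the equation $\frac12\sigma^2g''-\varphi g'=h-\bar h$ has a solution with
$$(|\varphi|+1/\ell)|g'|+|g''|\lesssim H. \tag{A.8}$$
For the third test function, put $g=0$ and $\bar h=0$.

Steps 1–5 prove the central estimate
$$\nabla f=g'(y)\,m+O(\Omega^C). \tag{A.9}$$

**Step 1: The case $\ell\le\ell_0$.** Here $|g'|\lesssim\Omega$, so $f_1=f-g(y)$ satisfies $|\mathcal Gf_1|\lesssim\Omega^2$. For large $K$, (A.5) gives $\mathcal G\mathcal U_2\le-\Omega^2$ outside $\mathcal K=\{\Omega\le K\}$. Stopping on $\mathcal K$ shows that $f_1(x)$ is within $C\mathcal U_2(x)$ of the interval $[\min_{\mathcal K}f_1,\max_{\mathcal K}f_1]$.

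The diameter of $\mathcal K$ is $O(1)$. Lemma 2(a) with $T=1$ therefore gives
$$\operatorname{osc}_{\mathcal K}f_1\le(1-c)\operatorname{osc}_{\mathcal K}f_1+C .$$
So $f_1$ is a constant plus $O(\Omega^C)$, and Lemma 2(b) gives (A.9).

In Steps 2–5 we assume $\ell>\ell_0$. Then $\beta\le1/\ell$, $|\zeta|+|z|\lesssim\Lambda$, and $H\asymp M$.

**Step 2: An approximate solution.** As in homogenization, we add a corrector to $g$. Let $\mathcal G^0$ be the generator with drift $-Rz$ and covariance $\Sigma$. Then $\mathcal G=\mathcal G^0-\varphi\partial_y$ for $y>0$.

Under $\mathcal G^0$, the workload has no drift and $z$ has the stable drift $-Az$. Thus $y$ at time $t$ is normal, with mean $m_t\cdot x:=w-m\cdot e^{-At}z$ and variance $\int_0^t\sigma_s^2\,ds$, where $\sigma_s^2=m_s\cdot\Sigma m_s$. We have $m_0=e$ and $m_t\cdot p=1$, so $\sigma_t^2\asymp1$. Both $m_t-m$ and $\dot m_t$ decay exponentially.

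Let $g_t$ be $g$ convolved with the centered normal law of that variance. The expectation at time $t$ of $\mathcal G^0g-\frac12\sigma^2g''$ is
$$(\dot m_t\cdot z)\,g_t'(m_t\cdot x)+\tfrac12(\sigma_t^2-\sigma^2)\,g_t''(m_t\cdot x).$$
Let $\Phi(x)$ be its integral over $t>0$. Then $\mathcal G^0(g+\Phi)=\frac12\sigma^2g''$.

By (A.8), at the point $m_t\cdot x$,
$$|g_t''|+\sqrt t\,|g_t'''|\lesssim(1+t)M\Lambda,\qquad |g_t'-g'(y)|\lesssim(1+t)M\Lambda^2 .$$
Hence
$$\Phi=g'(y)\,m\cdot z+O(M\Lambda^3),\qquad \nabla\Phi=g'(y)(m-e)+O(M\Lambda^2).$$
In particular, $\partial_y\Phi=O(M\Lambda^2)$.

Let $E=\{y:\varphi(y+3)\ge1\text{ or }\varphi(y-3)\le-1\}$. This set contains $(-\infty,1]$, and $|g'|\lesssim M$ on it. Choose a cutoff $\vartheta(y)$, with $O(1)$ derivatives, that equals one on the interval $E^c$ and vanishes at distance one from it. Where $\vartheta\ne0$, we have $y>0$ and $|\varphi|<1$.

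Put $f_0=g+\vartheta\Phi$ and $f_1=f-f_0$. Considering $E$ and $E^c$ separately gives $\nabla f_0=g'm+O(M\Lambda^3)$. It also shows that $\mathcal E=h-\bar h-\mathcal Gf_0$ satisfies
$$\mathcal Gf_1=\mathcal E-\pi(\mathcal E),\qquad |\mathcal E|\lesssim\big(1_E+|\varphi|\wedge1+1/\ell\big)M\Lambda^4. \tag{A.10}$$
For the third test function, $f_0=0$ and (A.10) holds directly. By Lemma 2(b), it now suffices to bound the increments of $f_1$.

**Step 3: A supersolution.** Let $\varrho$ be $1/\ell$ plus the convolution of $\varphi^+\wedge1$ with the probability density proportional to $1/\cosh$. Then $\varrho$ is nondecreasing, $\varrho\le2$, and $\varrho\lesssim1/\ell$ on $(-\infty,y_*]$. The exponential tails of the kernel also give
$$\varrho'+|\varrho''|\lesssim\varrho\lesssim1/\ell+\varphi^++\varrho',\qquad \varrho'(y)\le e^{|y-s|}\varrho'(s).$$

Let $G(y)=\varrho(y)\,\alpha_1(\bar y/\ell)$, where $\alpha_1$ is a fixed smooth nondecreasing function with bounded derivatives and $\alpha_1(t)\asymp1+t^+$. By (A.3), a large $K$ gives $\mathcal G(y+K\Lambda)\le\varphi^-+C$. So $\Theta=\Lambda^qG(y+K\Lambda)$ satisfies
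$$\mathcal G\Theta\le\Theta\big(-cq+C+C\varphi^-+C_q/\Lambda\big),$$
where $c$ and $C$ do not depend on $q$.

For $y>y_*-\ell$ we have $\varphi^-\le1$. For $y\le y_*-\ell$ we have $G(y+K\Lambda)\lesssim\Lambda/\ell$. Fixing a large $q\ge4$, we obtain, for some $K_1$,
$$\mathcal G\Theta\le-2\Theta+CG(y)1_{\{\Lambda\le K_1\}}+C\ell^{-1}|\varphi|\Lambda^{q+1}1_{\{y<y_*\}}. \tag{A.11}$$

We cancel the middle term with a function of the workload. Choose a smooth $\alpha_2(t)\asymp1+|t|$ such that $\sigma^2\alpha_2'\le\alpha_2$ everywhere and $\sigma^2\alpha_2'\le-4\alpha_2$ on $[-1,2]$. Define $\psi$ by
$$\psi'(s)=(3-\varrho(s))\,\alpha_2((s-y_*)/\ell).$$
With $\alpha_2$ evaluated at $(w-y_*)/\ell$,
$$-\mathcal G\psi(w)=(3-\varrho(w))\Big(\varphi(y)\alpha_2-\frac{\sigma^2\alpha_2'}{2\ell}\Big)+\frac{\sigma^2}2\varrho'(w)\alpha_2 .$$

In every state, $\mathcal G\psi(w)\lesssim(\varphi^-+1/\ell)(M+\Lambda/\ell)$. For $y\ge y_*$ there are two cases.

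- If $|w-y|\le\ell$, then (3.1) gives $-\mathcal G\psi(w)\gtrsim M(\varphi^++1/\ell+\varrho'(w))$. This is $\gtrsim G(y)$ when $\Lambda\le K_1$.
- If $|w-y|>\ell$, then $\Lambda\gtrsim\ell$, and so $\mathcal G\psi(w)\lesssim\Theta/\ell$.

Choose $K_2$ large, and then $\ell_0$ large. By (A.11),
$$\mathcal G\big(\Theta+K_2\psi(w)\big)\le-\Theta+\frac C\ell\big(\Omega+|\varphi\bar y|+|\varphi|\Lambda^{q+1}\big)1_{\{y<y_*\}}. \tag{A.12}$$
Proposition 2 now gives $\pi(\Theta)\lesssim1/\ell$.

This construction used only (3.1), (A.3), monotonicity of $\varphi$, and the relations $\mathcal Gy=-\varphi+O(\Lambda)$, $\mathcal Gw=-\varphi$ and $|w-y|\lesssim\Lambda$. It therefore has a mirror image for $y\le y_*$.

By (A.10), $|\mathcal E|\lesssim\Theta$ for $y\ge y_*$, and likewise on the other side. Thus $|\pi(\mathcal E)|\lesssim1/\ell$. Consequently $|\mathcal Gf_1|\lesssim M\Lambda^4$ everywhere, and $|\mathcal Gf_1|+1/\ell\lesssim\Theta$ for $y\ge y_*$.

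**Step 4: Hitting a level.** Start $X$ at $x$, and let $s$ lie between $y$ and $y_*$. Put $D=|y-s|$. Let $\tau_s$ be the hitting time of the level $s$, and let $\Lambda^*=\sup_{t\le\tau_s}\Lambda(X_t)$. We claim that, for each $r\ge1$,
$$\mathbb E_x(\Lambda^*)^r\lesssim\Lambda^r+D,\qquad \mathbb E_x\int_0^{\tau_s}\big(|\mathcal Gf_1|+1/\ell\big)\,dt\lesssim M(\Lambda^{q+1}+D^2). \tag{A.13}$$
By symmetry, assume $y\ge s\ge y_*$.

By (A.3), $\mathbb E_x\Lambda(X_T)^j\le\Lambda^j+C\,\mathbb E_xT$ for bounded stopping times $T$. Lenglart's inequality (Revuz and Yor 1999, Proposition IV.4.7) converts such a domination into a bound on fractional moments of the supremum. For $0<\delta<1$ and any stopping time $T$, it gives
$$\mathbb E_x\sup_{t\le T}\Lambda(X_t)^r\lesssim\Lambda^r+\mathbb E_xT^\delta. \tag{A.14}$$

Before $\tau_s$ we have $w\ge s-C\Lambda$. So (A.12) gives, for $T=\tau_s\wedge t$,
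$$\mathbb E_x\int_0^T\Theta\,dt'\lesssim M\Big(\Lambda^{q+1}+D^2+\mathbb E_x\sup_{t'\le T}\Lambda(X_{t'})^2\Big). \tag{A.15}$$
Using $\Theta\gtrsim1/\ell$ and (A.14) with $\delta=1/2$, we get
$$\mathbb E_x\tau_s\lesssim\ell^2M^2(\Lambda^{q+1}+D^2).$$

Let $t\ge1$, and suppose that $t\le\ell$ or $s>y_*+\ell$. Then $\varphi\ge-1/t$ on $[s,\infty)$. If $\tau_s>t$ and $\Lambda\le t^{1/4}$ throughout $[0,t]$, the Brownian part of $w$ stays above $-D-Ct^{1/4}$ on that interval. The reflection principle and (A.14) with $r=1$ and $\delta=1/8$ give
$$\mathbb P_x[\tau_s>t]\lesssim(D+\Lambda)t^{-1/8}.$$

In the remaining case, $t>\ell$ and $M\lesssim1+D$. Then
$$\mathbb P_x[\tau_s>t]\lesssim(D+\Lambda)^C\min(\ell^{-1/8},\ell^2/t)\le(D+\Lambda)^Ct^{-1/17}.$$
Hence $\mathbb E_x\tau_s^\delta\lesssim D+\Lambda$ for some small fixed $\delta$. Now (A.14) and (A.15) imply (A.13).

**Step 5: Coupling on a common level.** We use a weighted contraction argument, as in Hairer and Mattingly (2011), but allow the two copies to run for different times. Let $x$ and $\tilde x$ have the same $y$ coordinate. A *round* has two parts.

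1. Run both copies for time $T$, with their endpoints maximally coupled.
2. If they do not coincide, take the point nearest $y_*$ in the interval between their two levels. Run each copy until it hits that level.

Put $r=q+1$ and $W=\Omega\Lambda^r$. A tilde denotes the value at $\tilde x$. By (3.1), $\mathcal GM\lesssim\Lambda/\ell$. For large $\ell_0$, it follows that $\mathcal GW\le-cW+CM$. Therefore
$$\big\|(M(X_T)-M)^+\big\|_2\le C_T\Lambda/\ell,\qquad P_TW\le e^{-cT}W+C_T\Omega .$$

By Lemma 2(a), the distance between the two levels at time $T$ has $L^k$ norm at most $C_{T,k}(\Lambda+\tilde\Lambda)$. The second part of a round does not increase $M$. By (A.13), the mean of $W+\tilde W$ after a round is thus at most
$$Ce^{-cT}(W+\tilde W)+C_T(M+\Lambda+\tilde\Lambda)(\Lambda+\tilde\Lambda).$$
Fix $T$ large. By Young's inequality, this is at most $(W+\tilde W)/4+C_1M$.

Let $\delta$ be the probability that the round succeeds. If $W+\tilde W<4C_1M$, then $|x-\tilde x|\lesssim1$, so $\delta\ge\delta_0>0$. Put $K_3=2C_1/\delta_0$ and $\mathcal W=K_3M+W+\tilde W$. Enlarge $\ell_0$ for the last time, so that $K_3C_T/\ell_0\le1/4$. The value $\mathcal W_1$ after one round satisfies
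$$\mathbb E[\mathcal W_1;\text{ failure}]\le K_3(1-\delta)M+\tfrac12(W+\tilde W)+C_1M\le(1-c)\mathcal W .$$
The last inequality follows by treating $W+\tilde W<4C_1M$ and its complement separately.

By (A.13), the mean integral of $|\mathcal Gf_1|+1/\ell$ along either copy during a round is $O(\mathcal W)$. Repeat rounds until one succeeds. The total mean integral is still $O(\mathcal W)$, and so the total mean duration is finite.

Apply Dynkin's formula to each copy, round by round. By (A.5), the second moments of $f_1$ at the ends of the rounds stay bounded. The probability of no success tends to zero, so the boundary terms cancel in the limit. Hence
$$|f_1(x)-f_1(\tilde x)|\lesssim\mathcal W .$$

For arbitrary $x$ and $\tilde x$, first bring both to a common level as in the second part of a round, and use (A.13). This gives $|f_1(x)-f_1(\tilde x)|\lesssim(\Omega(x)+|x-\tilde x|)^C$. Lemma 2(b) now proves (A.9).

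**Step 6: Higher derivatives.** We return to general $\ell$. By (A.9), $|v|\lesssim\Omega^C$. For unit vectors $\xi,\xi'\perp e$, we have $m\cdot R\xi=0$. Differentiating the Poisson equation therefore gives
$$\mathcal Gf_\xi=R\xi\cdot v,\qquad \mathcal Gf_{\xi\xi'}=R\xi\cdot\nabla f_{\xi'}+R\xi'\cdot\nabla f_\xi .$$
By (A.8) and (A.9), Lemma 2(b) applies to $f_\xi$. It then applies to $f_{\xi\xi'}$. Thus $|\nabla f_\xi|+|\nabla f_{\xi\xi'}|\lesssim\Omega^C$.

Since $b\cdot\nabla f=-\varphi u-R\zeta\cdot v$, the equations for $f$ and $f_\xi$ become
$$\tfrac12\sigma_0^2\,\partial_yu-\varphi u=h+O(\Omega^C),\qquad \tfrac12\sigma_0^2\,\partial_y^2f_\xi-\varphi\,\partial_yf_\xi=O(\Omega^C). \tag{A.16}$$
The first remainder is continuous. So the first equation holds in integrated form for every $z$, and we use it to define $\partial_yu$ at every point.

Where $\varphi\ge1$, solve each equation in (A.16) by integrating from $+\infty$. Polynomial growth removes the boundary term. Monotonicity of $\varphi$ and (A.7) give
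$$|\varphi u|\lesssim H\Omega^C,\qquad |\varphi\,\partial_yf_\xi|\lesssim\Omega^C .$$
Where $\varphi\le-1$, integrate from $-\infty$. Where $|\varphi|<1$, the same bounds follow from (A.8), (A.9) and the bound on $\nabla f_\xi$.

Now (A.16) proves (a) and (b). Its first remainder is a constant plus a linear combination of $R\zeta\cdot v$ and the entries of $\nabla f_\xi$. This proves (d).

For (c), put $\omega(y)=\sup_z|u|/(H\Omega^r)$ with $r$ large. Then $|\varphi|\omega\lesssim1$. We also have $|u|\lesssim\ell H\Omega^C$. For $\ell\ge1$, this follows from (A.8) and (A.9). For $\ell<1$, use the bound on $\varphi u$ where $|\bar y|>\ell$, and integrate $\partial_yu$ across the remaining interval.

Similarly, $|u|\lesssim H\Omega^C$ for $y<0$. For $\ell<1$ this is contained in the previous bound. For $\ell\ge1$, integrate $\partial_yu$ from a point within distance two at which $|\varphi|\ge1$.

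Finally, $|\partial_y\log(H\Omega^r)|\lesssim1/\ell+1_{\{y<0\}}$. So $u/(H\Omega^r)$ has an $O(1)$ derivative in $y$, and $\omega$ has Lipschitz constant $O(1)$. ∎
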